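# Sample-optimal Learning of Ising Spin Glasses at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a polynomial-time estimator for learning a dense Ising model on $d$ spins in total variation distance. The estimator fits one logistic regression per spin, removes the leading bias of each fit by reweighted least squares, and merges the results. We show that $O(d^2/\epsilon^2)$ samples give error $\epsilon$ whenever the interaction matrix has bounded spectral norm and the local fields satisfy an averaged moment condition. Neither rapid mixing nor bounded $\ell_1$ width is required, so the result covers the Sherrington–Kirkpatrick (SK) and Hopfield models at every temperature. We also prove a matching lower bound around every such model. In particular, the sample complexity of the SK model is $\Theta(d^2/\epsilon^2)$ at every fixed temperature, and it is attained in polynomial time.

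## 1 Introduction

Learning a high dimensional distribution from samples is a basic task in machine learning, and the Ising model is the standard test case for binary data. Given a symmetric matrix $J\in\mathbb R^{d\times d}$ with zero diagonal and a vector $b\in\mathbb R^d$, the model is

$$\mu_{J,b}(x)\propto\exp\Big(\tfrac12x^\top Jx+b^\top x\Big),\qquad x\in\{\pm1\}^d. \tag{1.1}$$

We observe $N$ independent samples and seek an Ising model within total variation (TV) distance $\epsilon$ of the truth. If computation is free, $\Theta(d^2/\epsilon^2)$ samples are necessary and sufficient in the worst case (Devroye et al., 2020). The estimator behind this bound is not efficient. Most efficient methods need a number of samples exponential in the width $\max_i(\sum_j|J_{ij}|+|b_i|)$.

Spin glasses fall outside the reach of width-based guarantees. In the SK model at inverse temperature $\beta$, the couplings $J_{ij}$, $i<j$, are independent $N(0,\beta^2/d)$ variables, so the width is of order $\beta\sqrt d$. Anari et al. (2024), Gaitonde and Mossel (2024) and Daskalakis et al. (2025) learned this model at high temperature. Chandrasekaran and Klivans (2025) learned it at every temperature, with a TV guarantee that takes roughly $d^8$ samples. This leaves open whether an efficient algorithm can learn a spin glass from the statistically optimal number of samples.

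The obstacle is the passage from parameters to distributions. The natural Frobenius error for an estimate $\widehat J$ is $d/\sqrt N$. An error matrix of this size can shift the energy of a configuration by order $d^2/\sqrt N$, and at low temperature such shifts can change the weights of entire phases. An argument that uses only the Frobenius error therefore needs $N\gtrsim d^4$. The estimate must also keep exponentially rare configurations rare, although no sample visits them.

We address both difficulties by making the estimate of each row of $J$ almost unbiased. We then show that the errors of different rows are nearly orthogonal, whatever the temperature. For every fixed configuration, however rare, the total energy error concentrates at scale $d/\sqrt N$. This gives $\chi^2$ divergence $O(d^2/N)$ in both directions, and hence TV error $O(d/\sqrt N)$. The same orthogonality yields a lower bound of order $d/\sqrt N$ near every model that we consider, and on average over the SK couplings.

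**Notation** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\mu=\mu_{J,b}$ for the true model. The symbol $\mathbb E$ denotes expectation over $x\sim\mu$, while $\mathbf E$ refers to the samples or to random couplings. The configuration $x^{\oplus j}$ is $x$ with spin $j$ flipped, and $\partial_jf(x)=x_j[f(x)-f(x^{\oplus j})]/2$. Unless stated otherwise, $C,c,C_0,C_1,\ldots$ are positive constants that depend only on the number $\lambda$ in Assumption 4.1. They and their reciprocals are at most $e^{O(1+\lambda)}$. The values of $C$ and $c$ may change between lines.

## 2 Related Work

Our results relate to two lines of work: learning Ising models, and correcting the bias of estimators.

For bounded width, the couplings can be recovered efficiently by interaction screening (Vuffray et al., 2016), multiplicative weights (Klivans and Meka, 2017) or logistic regression (Wu et al., 2019). Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025) extended entrywise recovery to spin glasses. Their TV bounds come from estimating every coupling to inverse polynomial accuracy. Anari et al. (2024) analyzed pseudo-likelihood through functional inequalities that hold at high temperature.

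The closest work is that of Daskalakis et al. (2025), who studied efficient TV estimation for two classes. One has bounded width. The other has bounded spectral norm and satisfies a modified log-Sobolev inequality. Neither class contains the SK model at low temperature. To our knowledge, all previous efficient TV bounds for the SK model exceed $d^2$ by a power of $d$, even at high temperature. The lower bound of Devroye et al. (2020) uses models close to the uniform distribution, so it says nothing about a typical spin glass. Our goal is to output a model. Generating fresh samples is a different task, studied by Risteski and Vuong (2026).

Debiasing a pilot estimate is a standard tool in high dimensional inference (Zhang and Zhang, 2014), and Lee et al. (2017) used it to keep bias from accumulating when estimates are combined. Our weights are the local case-control weights of Fithian and Hastie (2014). Our update is a stochastic linear solver in the spirit of Agarwal et al. (2017). In the analysis, Lemma A.1 is a weighted extension of the second moment bound for the pseudo-likelihood score due to Chatterjee (2007). We analyze the pilot through the self-concordance of the logistic loss (Bach, 2010). We control the local fields by a standard cavity argument, and Chandrasekaran and Klivans (2025) also exploit the randomness of a single row for this purpose.

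## 3 Debiased Estimation of Ising Models

For $x\in\mathbb R^d$, let $z_i(x)$ be $x$ with its $i$-th entry replaced by $1$. Define $\theta_i^*\in\mathbb R^d$ by $\theta^*_{ij}=J_{ij}$ for $j\ne i$ and $\theta^*_{ii}=b_i$. The local field, residual and conditional variance of spin $i$ are

$$h_i(x)=\theta_i^{*\top}z_i(x),\qquad s_i=x_i-\tanh h_i,\qquad \sigma_i=\operatorname{sech}^2h_i .$$

Given the other spins, $s_i$ has mean zero and variance $\sigma_i$.

We split the data into five batches of size $n=\lfloor N/5\rfloor$, labeled $P,0,1,2,3$. We write $\widehat{\mathbb E}_k$ for the average over batch $k$.

___
**Algorithm 1** Debiased Ising Estimator
___
**Require:** $N$ samples
**Ensure:** an Ising model $\widehat\mu$
  **for** each spin $i$ **do**
    Compute the pilot $\widehat\theta_i$ from (3.1) and the weight $\omega_i$ from (3.2)
    Apply the update (3.4) for $k=1,2,3$
  **end for**
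  Return $\widehat\mu=\mu_{\widehat J,\widehat b}$, with $\widehat J,\widehat b$ given by (3.5)
___

The pilot $\widehat\theta_i$ minimizes the logistic loss

$$\widehat L_i(\theta)=\widehat{\mathbb E}_P\big[\log\cosh(\theta^\top z_i)-x_i\theta^\top z_i\big] \tag{3.1}$$

over $\|\theta\|_2\le n$, up to additive error $n^{-2}$. Put $\widehat h_i=\widehat\theta_i^\top z_i$, $\Delta_i=h_i-\widehat h_i$, and

$$\omega_i=1-x_i\tanh\widehat h_i\in[0,2]. \tag{3.2}$$

The reason for this weight is the identity

$$\omega_i\,(x_i-\tanh\Delta_i)=s_i\phi_i,\qquad \phi_i=1+\tanh\widehat h_i\,\tanh\Delta_i\in[0,2]. \tag{3.3}$$

Indeed, the left side is affine in $x_i$ with slope $\phi_i$. Its conditional mean is $\tanh h_i-\tanh\widehat h_i-(1-\tanh h_i\tanh\widehat h_i)\tanh\Delta_i$, which vanishes by the subtraction formula for $\tanh$.

After reweighting, the regression function of $x_i$ is therefore $\tanh\Delta_i=\Delta_i+O(|\Delta_i|^3)$. It is linear in $z_i$ up to a cubic term. We solve the resulting weighted least squares problem by three steps on fresh batches. Starting from $\theta_i^{(0)}=\widehat\theta_i$, set

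$$\theta_i^{(k)}=\theta_i^{(k-1)}+\big(\widehat{\mathbb E}_0[\omega_iz_iz_i^\top]\big)^{-1}\,\widehat{\mathbb E}_k\Big[\omega_i\big(x_i-z_i^\top(\theta_i^{(k-1)}-\widehat\theta_i)\big)z_i\Big], \tag{3.4}$$

with a pseudo-inverse if the matrix is singular. Finally, let

$$\widehat J_{ij}=\big(\theta^{(3)}_{ij}+\theta^{(3)}_{ji}\big)/2\quad(i\neq j),\qquad \widehat J_{ii}=0,\qquad \widehat b_i=\theta^{(3)}_{ii}. \tag{3.5}$$

The algorithm has no tuning parameters. It solves $d$ Lipschitz convex programs over a ball and then uses $O(Nd^3+d^4)$ arithmetic operations. Its running time is thus polynomial in $N$ and $d$.

## 4 Main Theory

We begin with the two assumptions on the model.

**Assumption 4.1.** *The interaction matrix satisfies $\|J\|_2\le\lambda$.*

**Assumption 4.2.** *The local fields satisfy $d^{-1}\sum_{i=1}^d\exp(12\,\mathbb E|h_i|)\le K$.*

Assumption 4.2 limits the number of spins that are nearly frozen by their local fields. Because it is an average over spins, a constant $K$ allows individual values of $\mathbb E|h_i|$ to grow with $d$. The next proposition verifies both assumptions for several families.

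**Proposition 4.6 below is the lower bound; here we record the examples.**

**Proposition 4.3.** *Let $b$ be fixed with $\max_i|b_i|\le B$. There is an absolute constant $A$ such that Assumptions 4.1 and 4.2 hold in the following cases.*

1. *(Gaussian couplings, including SK.) The $J_{ij}$, $i<j$, are independent centered Gaussians with $\sum_j\operatorname{Var}J_{ij}\le\beta^2$ and $\operatorname{Var}J_{ij}\le\beta^2/\log d$. With probability at least $0.95$, one can take $\lambda=A\beta$ and $K=80e^{13B+85\beta^2}$.*
2. *(Hopfield.) For $i\ne j$, $J_{ij}=\beta\,\zeta_i^\top\zeta_j/d$, where the $\zeta_i$ are independent and uniform on $\{\pm1\}^p$ and $p\le\gamma d$. With probability at least $0.95$, one can take $\lambda=A(1+\gamma)\beta$ and $K=80e^{13B+85A(1+\gamma)\beta^2}$.*
3. *(Deterministic couplings.) Suppose $\|J\|_2\le\lambda$. If $(J,b)$ is invariant under a transitive permutation group, one can take $K=e^{12(B+\lambda)}$. If instead $\|\mathbb Exx^\top\|_2\le M$, one can take $K=e^{12(B+\lambda\sqrt M)}$.*

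Our main theorem bounds the error of Algorithm 1.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, let $\delta\in(0,1/2)$ and $N\ge C_1Kd^2\log(1/\delta)$. With probability at least $1-\delta$,*

$$\chi^2(\widehat\mu\,\|\,\mu)+\chi^2(\mu\,\|\,\widehat\mu)\le C_2\,\frac{Kd^2\log(1/\delta)}{N}. \tag{4.1}$$

*The same bound therefore holds for both Kullback–Leibler divergences and for $\mathrm{TV}(\widehat\mu,\mu)^2$.*

**Remark 4.5.** *A model of width at most $\lambda$ satisfies the assumptions with $K=e^{12\lambda}$. A zero-field model with a dimension-free modified log-Sobolev or Poincaré inequality has bounded $\|\mathbb Exx^\top\|_2$, so case 3 of Proposition 4.3 applies when its spectral norm is bounded. Theorem 4.4 thus covers both types of condition used in earlier work, and it requires neither.*

The rate in (4.1) cannot be improved near any model that satisfies the assumptions.

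**Theorem 4.6.** *Let $(J,b)$ satisfy Assumptions 4.1 and 4.2, and let $d\ge20$. Let $\Gamma$ be symmetric with zero diagonal and independent $N(0,\tau^2)$ entries above the diagonal, where $\tau^2=1/(400\max\{N,d^2\})$. Let $\widetilde\mu$ be any distribution computed from $(J,b)$ and $N$ samples of $\mu_{J+\Gamma,b}$. With probability at least $0.44$,*

$$\mathrm{TV}(\widetilde\mu,\mu_{J+\Gamma,b})\ge cK^{-2/3}\min\{1,d/\sqrt N\}. \tag{4.2}$$

Together, the two theorems determine the sample complexity of the SK model.

**Corollary 4.7.** *Consider the SK model with any $\beta>0$ and any fixed field with $\max_i|b_i|\le B$. Probabilities below are over the couplings and the samples.*

1. *For $\epsilon\in(0,1)$, Algorithm 1 attains TV error at most $\epsilon$ with probability at least $0.9$ from $e^{O(1+B+\beta^2)}d^2/\epsilon^2$ samples.*
2. *There are $c_0,\epsilon_0,d_0>0$, depending only on $\beta$ and $B$, with the following property. If $d\ge d_0$, $\epsilon\le\epsilon_0$ and $N\le c_0d^2/\epsilon^2$, then every estimator has TV error greater than $\epsilon$ with probability at least $1/3$.*

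## 5 Conclusions and Future Work

We showed that the SK model can be learned in total variation, in polynomial time, from an order-optimal number of samples at every fixed temperature. The upper bound holds for all Ising models with bounded spectral norm and few nearly frozen spins. We have not determined the optimal dependence on $\beta$ as $\beta\to\infty$, or how far Assumption 4.2 can be weakened. Spin glasses with higher-order interactions are a natural next step, and they appear to need bias corrections of higher order.

# A Proof of the Main Theory

We first state three lemmas, whose proofs are in Appendix B. They are stated under Assumptions 4.1 and 4.2. Assumption 4.1 implies $\sum_jJ_{ij}^2\le\lambda^2$ for every $i$. We will also use the elementary identities

$$\mathbb E[s_jf]=\mathbb E[\sigma_j\,\partial_jf],\qquad \partial_j(fg)(x)=f(x^{\oplus j})\,\partial_jg(x)+g(x)\,\partial_jf(x). \tag{A.1}$$

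The first lemma says that the residuals of different spins are nearly orthogonal.

**Lemma A.1.** *If each function $f_i$ does not depend on $x_i$, then*

$$\mathbb E\Big(\sum_is_if_i\Big)^2\le C\sum_i\mathbb E[\sigma_if_i^2]+C\sum_{i\ne j}\mathbb E\big[\sigma_i\sigma_j(\partial_jf_i)^2\big].$$

Let $H_i=\mathbb E[\sigma_iz_iz_i^\top]$, which is positive definite because $\mu$ has full support. Put $\xi_i=H_i^{-1/2}z_i$ and $w_i=\exp(2\,\mathbb E|h_i|)$. Since $\sigma_i\ge e^{-2|h_i|}$, Jensen's inequality gives

$$\mathbb E\sigma_i\ge1/w_i,\qquad\mathbb E[\sigma_i\sigma_j]\ge1/(w_iw_j). \tag{A.2}$$

**Lemma A.2.** *For every $i$ and $a\in\mathbb R^d$,*

$$\sum_{j\ne i}a_j^2\,\mathbb E[\sigma_i\sigma_j]\le C\,a^\top H_ia. \tag{A.3}$$

*Moreover, for some $C_0\ge1$ and all $y\in[-1,1]^d$, we have $\|\xi_i(y)\|_2^2\le r_i:=C_0K^{1/6}d\,w_i$.*

For the upper bound, define

$$m=\lceil\log(10/\delta)\rceil,\qquad\nu=n/m,\qquad\rho_i=r_i/\nu,\qquad\eta_i=\sqrt{\rho_i\log\nu}.$$

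By choosing $C_1$ large, we may assume that $\nu/(Kd^2)$ exceeds any given constant. Assumption 4.2 reads $\sum_iw_i^6\le Kd$, and $K\ge1$. Therefore

$$\sum_ir_i\le C_0Kd^2,\quad\sum_ir_i^2\le C_0^2(Kd^2)^{3/2},\quad r_i\le C_0\nu^{7/12},\quad w_i^2\le\nu^{1/3}. \tag{A.4}$$

In particular $\rho_i\le C_0\nu^{-5/12}$. It follows that each of

$$\eta_i,\qquad\sqrt{r_i}\,\eta_i^2,\qquad\nu^{1/3}\eta_i^2,\qquad(\eta_i^4+r_i\eta_i^6)/\rho_i^{3/2} \tag{A.5}$$

is at most $C\nu^{-1/24}\log^3\nu$, and so is smaller than any given constant.

We apply Bernstein's inequality (Theorem C.1) at level $L=m+\log(100nd^2)$. Since $n=m\nu$ and $d^2\le\nu$, we have $L\le Cm\log\nu$, and hence

$$\sqrt{r_iL/n}+r_iL/n\le C\eta_i. \tag{A.6}$$

**Lemma A.3.** *Let $v_i=\widehat{\mathbb E}_P[s_i\xi_i]$ and $\widehat u_i=H_i^{1/2}(\widehat\theta_i-\theta_i^*)$. There is an event $\mathcal E_P$, determined by batch $P$ and of probability at least $1-e^{-m}$, on which the following hold for all $i$:*

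*(a) $\|\widehat u_i\|_2\le C\eta_i$ and $\|\widehat u_i-v_i\|_2\le C\eta_i^2$;*

*(b) $\sum_{j\ne i}(\widehat\theta_{ij}-J_{ij})^2\le1$;*

*(c) $0.6\,I\preceq\mathbb E[\omega_i\xi_i\xi_i^\top]\preceq2.2\,I$.*

## A.1 Proof of Proposition 4.3

*Proof.* Let $\mu^{(i)}$ be the Ising model obtained by deleting spin $i$. Under $\mu$, the other spins have density $\cosh h_i/\mathbb E_{\mu^{(i)}}\cosh h_i\le e^{|h_i|}$ with respect to $\mu^{(i)}$. By Jensen's inequality,

$$\exp(12\,\mathbb E|h_i|)\le\mathbb E_{\mu^{(i)}}e^{13|h_i|}. \tag{A.7}$$

In case 1, the $i$-th row of $J$ is independent of $\mu^{(i)}$. For fixed $x$, the variable $h_i-b_i$ is a centered Gaussian with variance at most $\beta^2$. The right side of (A.7) thus has expectation at most $2e^{13B+85\beta^2}$. Theorem C.2 gives $\mathbf E\|J\|_2=O(\beta)$. Two applications of Markov's inequality, each at level $1/40$, prove the claim.

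In case 2, let $Z$ have rows $\zeta_i^\top$, and let $Z_{-i}$ omit row $i$. By Theorem C.2, $\|Z\|_2^2\le A(1+\gamma)d$ with probability at least $39/40$. On this event $\|J\|_2\le A(1+\gamma)\beta$, and every $Z_{-i}$ obeys the same bound as $Z$. Condition on a matrix $Z_{-i}$ that obeys it. This fixes $\mu^{(i)}$. For fixed $x$, we have $h_i-b_i=\zeta_i^\top u$, where $u=\beta Z_{-i}^\top x_{-i}/d$ and $\|u\|_2^2\le A(1+\gamma)\beta^2$. Since $\mathbf Ee^{t\zeta_i^\top u}\le e^{t^2\|u\|_2^2/2}$, we conclude from (A.7) as before.

In case 3, $\|Jx\|_2^2\le\lambda^2d$ for all $x$, so transitivity gives $\mathbb E(h_i-b_i)^2\le\lambda^2$. Under the other hypothesis, $\mathbb E(h_i-b_i)^2\le M\lambda^2$. □

## A.2 Proof of Theorem 4.4

*Proof.* Let $e_{k,i}=H_i^{1/2}(\theta_i^{(k)}-\theta_i^*)$. By (3.5), $\widehat\mu(y)\propto\mu(y)e^{W(y)}$, where

$$W(y)=\tfrac12y^\top(\widehat J-J)y+(\widehat b-b)^\top y=\sum_iy_i\,\xi_i(y/2)^\top e_{3,i}. \tag{A.8}$$

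We split $W$ into three centered averages and a remainder that is uniformly small.

**Step 1: decomposition.** Define

$$G_{k,i}=\widehat{\mathbb E}_k[\omega_i\xi_i\xi_i^\top],\qquad T_{k,i}=I-G_{0,i}^{-1}G_{k,i},\qquad q_{k,i}=\widehat{\mathbb E}_k\big[\omega_i(\tanh\Delta_i-\Delta_i)\xi_i\big].$$

Condition on a pilot batch in $\mathcal E_P$. The matrix $\omega_i\xi_i\xi_i^\top$ has norm at most $2r_i$, and its square has expectation at most $4.4\,r_iI$. By Theorem C.1 and (A.6), with probability at least $1-e^{-m}$, every $G_{k,i}$ is within $C\eta_i$ of its mean. Lemma A.3(c) then gives

$$\tfrac12I\preceq G_{k,i}\preceq3I,\qquad\|T_{k,i}\|_2\le C\eta_i\le1\qquad\text{for all }k,i. \tag{A.9}$$

We have $z_i^\top(\theta_i^{(k-1)}-\widehat\theta_i)=\xi_i^\top e_{k-1,i}+\Delta_i$. By (3.3), the update (3.4) becomes

$$e_{k,i}=T_{k,i}e_{k-1,i}+G_{0,i}^{-1}\big(\widehat{\mathbb E}_k[s_i\phi_i\xi_i]+q_{k,i}\big),\qquad e_{0,i}=\widehat u_i.$$

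Put $M_{3,i}=G_{0,i}^{-1}$, $M_{2,i}=T_{3,i}G_{0,i}^{-1}$ and $M_{1,i}=T_{3,i}T_{2,i}G_{0,i}^{-1}$. The matrix $M_{k,i}$ does not depend on batch $k$, and it has norm at most $2$ under (A.9). Unrolling the recursion in (A.8) gives $W=S_1+S_2+S_3+R$, where

$$S_k(y)=\sum_iy_i\,\xi_i(y/2)^\top M_{k,i}\,\widehat{\mathbb E}_k[s_i\phi_i\xi_i]$$

and, by Lemmas A.2 and A.3(a),

$$\max_y|R(y)|\le C\sum_i\sqrt{r_i}\Big(\eta_i^4+\sum_{k=1}^3\|q_{k,i}\|_2\Big). \tag{A.10}$$

**Step 2: the remainder.** By the Cauchy–Schwarz inequality, (A.9) and $|\tanh t-t|\le|t|^3$, we have $\|q_{k,i}\|_2^2\le3\,\widehat{\mathbb E}_k[\omega_i\Delta_i^6]$. Write $-\Delta_i=v_i^\top\xi_i+(\widehat u_i-v_i)^\top\xi_i$. The second term satisfies

$$\widehat{\mathbb E}_k\big[\omega_i\big((\widehat u_i-v_i)^\top\xi_i\big)^6\big]\le3r_i^2\|\widehat u_i-v_i\|_2^6\le Cr_i^2\eta_i^{12}.$$

Hence $\|q_{k,i}\|_2\le C(V_{k,i}+r_i\eta_i^6)$, where $V_{k,i}=\big(\widehat{\mathbb E}_k(v_i^\top\xi_i)^6\big)^{1/2}$.

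We bound $V_{k,i}$ without conditioning on any event. For fixed $y$, the variable $v_i^\top\xi_i(y)$ is an average of $n$ independent centered terms, each with variance at most $r_i$ and magnitude at most $2r_i$. By (C.1), its $L^{6m}$ norm is at most $C\sqrt{\rho_i}$. Batch $k$ is independent of $v_i$, so Minkowski's inequality gives $\|V_{k,i}\|_{L^{2m}}\le C\rho_i^{3/2}$. By the inequalities of Minkowski and Markov, with probability at least $1-e^{-m}$,

$$\sum_{k=1}^3\sum_i\sqrt{r_i}\,V_{k,i}\le C\sum_i\sqrt{r_i}\,\rho_i^{3/2}.$$

Combining this with (A.10), (A.5) and (A.4) yields

$$\max_y|R(y)|\le C\nu^{-3/2}\sum_ir_i^2\le C(Kd^2/\nu)^{3/2}. \tag{A.11}$$

**Step 3: the centered terms.** Let $\bar S_k$ equal $S_k$ when $\mathcal E_P$ holds and every $M_{k,i}$ exists and has norm at most $2$. Let $\bar S_k=0$ otherwise. This condition does not involve batch $k$.

Fix $y$, and condition on values of the other batches for which the condition holds. Then $\bar S_k(y)=\widehat{\mathbb E}_k[\sum_is_if_i]$, where

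$$f_i=\phi_i\,a_i^\top z_i,\qquad a_i=y_iH_i^{-1/2}M_{k,i}^\top\,\xi_i(y/2),\qquad a_i^\top H_ia_i\le4r_i.$$

The function $f_i$ does not depend on $x_i$, so $\sum_is_if_i$ is centered. Its magnitude is at most $8\sum_ir_i$. We also have $\mathbb E[\sigma_if_i^2]\le16r_i$. For $j\ne i$, the product rule (A.1) gives

$$|\partial_jf_i|\le2|a_{ij}|+|a_i^\top z_i|\,\big(|\widehat\theta_{ij}|+|\widehat\theta_{ij}-J_{ij}|\big).$$

By (A.3) and Lemma A.3(b), it follows that $\sum_{j\ne i}\mathbb E[\sigma_i\sigma_j(\partial_jf_i)^2]\le Cr_i$. Lemma A.1 now bounds the variance of $\sum_is_if_i$ by $C\sum_ir_i$.

By (A.4), both the variance and the magnitude are at most $C_3Kd^2$ for some $C_3\ge1$. Define $\alpha>0$ by

$$\alpha^2=C_3Kd^2/\nu,$$

so that $C_3Kd^2=\alpha^2n/m$. For large $C_1$, we have $\alpha\le1/16$, and the bound in (A.11) is at most $\alpha$. Taking $t=\pm m/\alpha$ in (C.2) and removing the conditioning gives

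$$\mathbf E\exp\big(m|\bar S_k(y)|/\alpha\big)\le2e^m\qquad\text{for every }y\in\{\pm1\}^d.$$

We average over $y\sim\mu$ and apply Jensen's inequality to obtain $\mathbf E\big(\mathbb Ee^{|\bar S_k|/\alpha}\big)^m\le2e^m$. By Markov's inequality, $\mathbb Ee^{|\bar S_k|/\alpha}\le e^3$ with probability at least $1-e^{-m}$.

**Step 4: the divergences.** All the events above hold together with probability at least $1-6e^{-m}\ge1-\delta$. On their intersection $\bar S_k=S_k$, and convexity gives $\mathbb Ee^{|W|/(4\alpha)}\le e^3$. Thus $\mathbb E|W|\le12\alpha$, and $W_0=W-\mathbb EW$ satisfies $\mathbb Ee^{|W_0|/(4\alpha)}\le e^6$. Since $2\le1/(8\alpha)$, for $|t|\le2$ we get

$$1\le\mathbb Ee^{tW_0}\le1+2\,\mathbb E\big[W_0^2e^{2|W_0|}\big]\le1+C\alpha^2.$$

Finally,

$$1+\chi^2(\widehat\mu\,\|\,\mu)=\frac{\mathbb Ee^{2W_0}}{(\mathbb Ee^{W_0})^2},\qquad1+\chi^2(\mu\,\|\,\widehat\mu)=\mathbb Ee^{W_0}\;\mathbb Ee^{-W_0}.$$

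Both divergences are at most $C\alpha^2$, which proves (4.1). □

## A.3 Proof of Theorem 4.6

*Proof.* We first bound the variance of a quadratic function from below. Let $U=\frac12x^\top Qx$, where $Q$ is symmetric with zero diagonal. Set $g_i=\partial_iU=\sum_jQ_{ij}x_j$, $Y=\sum_is_ig_i$ and $\mathcal D=\sum_i\mathbb E[\sigma_ig_i^2]$. By (A.1), $\mathbb EY=0$ and $\mathbb E[YU]=\mathcal D$. By Lemma A.1 and (A.3), $\mathbb EY^2\le C\mathcal D$. The Cauchy–Schwarz inequality, (A.3) and (A.2) then give

$$\operatorname{Var}_\mu U\ge c\,\mathcal D\ge c\sum_{i<j}\frac{Q_{ij}^2}{w_iw_j}. \tag{A.12}$$

Next we show that the samples do not locate $\Gamma$. Write $F(x)=\frac12x^\top\Gamma x$ and $\mu_\Gamma=\mu_{J+\Gamma,b}$. Jensen's inequality gives $\mathbf E\log\mathbb Ee^F\ge0$. By Gaussian integration by parts,

$$\mathbf E\,\mathrm{KL}(\mu_\Gamma\|\mu)\le\mathbf E\,\mathbb E_{\mu_\Gamma}F=\tau^2\sum_{i<j}\mathbf E\operatorname{Var}_{\mu_\Gamma}(x_ix_j)\le\tau^2d^2/2.$$

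The mutual information between $\Gamma$ and the samples is thus at most $N\tau^2d^2/2\le d^2/800$. Let $\Gamma'$ be a conditionally independent copy of $\Gamma$ given the samples. Then $I(\Gamma;\Gamma')\le d^2/800$.

The set $\mathcal V=\{i:w_i^6\le2K\}$ has at least $d/2$ elements, so it contains $D\ge d^2/16$ pairs. A standard Gaussian vector $g\in\mathbb R^D$ satisfies $\mathbf Ee^{-4.5\|g-u\|_2^2}\le10^{-D/2}$ for every $u$. It therefore lies in any fixed ball of squared radius $D/10$ with probability at most $e^{-D/2}$. By Theorem C.3,

$$\sum_{i<j,\ i,j\in\mathcal V}(\Gamma_{ij}-\Gamma'_{ij})^2\ge\tau^2D/10, \tag{A.13}$$

except with probability at most $(d^2/800+\log2)/(D/2)\le0.1$.

It remains to convert (A.13) into TV distance. Put $\alpha=\tau d=\min\{1,d/\sqrt N\}/20$. For fixed $x$, $F(x)/\alpha$ is a centered Gaussian with variance at most $1/2$. By Markov's inequality, $\mathbb Ee^{4|F|/\alpha}\le200e^4$ with probability at least $0.99$. On this event, Jensen's inequality gives $|\log\mathbb Ee^F|\le C\alpha$. Hence $\ell=\log(\mu_\Gamma/\mu)$ satisfies $\mathbb Ee^{4|\ell|/\alpha}\le C$. The same holds for $\ell'=\log(\mu_{\Gamma'}/\mu)$ with probability at least $0.99$.

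With probability at least $0.88$, both of these bounds and (A.13) hold. Let $U=\ell-\ell'$. By (A.12) and (A.13), $\mathbb EU^2\ge cK^{-1/3}\alpha^2$. The exponential moment bounds give $\mathbb E[|U|^3e^{|\ell|+|\ell'|}]\le C\alpha^3$. Since $|e^\ell-e^{\ell'}|\ge|U|e^{-|\ell|-|\ell'|}$, the Cauchy–Schwarz inequality yields

$$(\mathbb EU^2)^2\le2\,\mathrm{TV}(\mu_\Gamma,\mu_{\Gamma'})\cdot C\alpha^3.$$

Thus $\mathrm{TV}(\mu_\Gamma,\mu_{\Gamma'})\ge cK^{-2/3}\alpha$, and $\widetilde\mu$ is at least half this far from one of the two models. The pairs $(\widetilde\mu,\Gamma)$ and $(\widetilde\mu,\Gamma')$ have the same law, so (4.2) holds with probability at least $0.44$. □

## A.4 Proof of Corollary 4.7

*Proof.* Part 1 follows from Proposition 4.3 and Theorem 4.4 with $\delta=0.05$.

For part 2, take $d_0=\max\{20,\beta^{-2}\}$, so that $\tau^2\le\beta^2/d$. The SK matrix then has the law of $J^0+\Gamma$, where $J^0$ is independent of $\Gamma$ and has independent Gaussian couplings of variance $\beta^2/d-\tau^2$. By Proposition 4.3, with probability at least $0.95$, the pair $(J^0,b)$ satisfies both assumptions with constants depending only on $\beta$ and $B$.

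Apply Theorem 4.6 conditionally on $J^0$. With probability at least $0.95\cdot0.44>1/3$, the error is at least $c'\min\{1,d/\sqrt N\}$, where $c'>0$ depends only on $\beta$ and $B$. We conclude by taking $\epsilon_0=c'/2$ and $c_0=c'^2/4$. □

# B Proof of Lemmas in Appendix A

Throughout this appendix we use the fact that $\log\operatorname{sech}$ is $1$-Lipschitz.

## B.1 Proof of Lemma A.1

*Proof.* The diagonal terms are $\mathbb E[s_i^2f_i^2]=\mathbb E[\sigma_if_i^2]$.

Fix $i\ne j$ and condition on the other $d-2$ spins. Put $a=J_{ij}$, so that $|a|\le\lambda$. Write

$$h_i=\bar h_i+ax_j,\quad h_j=\bar h_j+ax_i,\quad f_i=\bar f_i+x_jf_i',\quad f_j=\bar f_j+x_if_j'.$$

The conditional law of $(x_i,x_j)$ is $e^{\bar h_ix_i+\bar h_jx_j+ax_ix_j}/Z$. Let $F_i=f_i\operatorname{sech}h_i=\bar F_i+x_jF_i'$, and define $F_j$ in the same way. Since $s_i=x_ie^{-x_ih_i}\operatorname{sech}h_i$, the conditional mean of $s_is_jf_if_j$ equals

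$$\frac1Z\sum_{x_i,x_j}x_ix_je^{-ax_ix_j}F_iF_j=\frac4Z\big(F_i'F_j'\cosh a-\bar F_i\bar F_j\sinh a\big). \tag{B.1}$$

Set $D_i=|a\bar f_i|+|f_i'|$, $D_j=|a\bar f_j|+|f_j'|$ and $\pi=\operatorname{sech}^2\bar h_i\operatorname{sech}^2\bar h_j$. With implied constants depending on $\lambda$, we have

$$\frac4Z=\sqrt\pi\,\big(1+O(|a|)\big),\qquad F_i=\operatorname{sech}\bar h_i\,\big(\bar f_i+O(D_i)\big),\qquad\sigma_if_i=\operatorname{sech}^2\bar h_i\,\big(\bar f_i+O(D_i)\big).$$

The last two estimates hold for both values of $x_j$. Hence $\bar F_i$ obeys the same estimate as $F_i$, and $F_i'=O(D_i\operatorname{sech}\bar h_i)$. The same statements hold for $j$.

Because $|a\bar f_i|\le D_i$ and $|a\bar f_j|\le D_j$, both (B.1) and $-a\sigma_i\sigma_jf_if_j$ equal $-a\pi\bar f_i\bar f_j+O(\pi D_iD_j)$. Moreover, $\pi\le C\sigma_i\sigma_j$ and $D_i\le|af_i|+(1+\lambda)|\partial_jf_i|$ pointwise. We use $2D_iD_j\le D_i^2+D_j^2$, take expectations and sum over pairs to obtain

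$$\sum_{i\ne j}\mathbb E[s_is_jf_if_j]\le-\mathbb E\sum_{i,j}J_{ij}(\sigma_if_i)(\sigma_jf_j)+C\sum_{i\ne j}\mathbb E\Big[\sigma_i\sigma_j\big(J_{ij}^2f_i^2+(\partial_jf_i)^2\big)\Big].$$

The first term on the right is at most $\lambda\sum_i\mathbb E[\sigma_i^2f_i^2]$. The lemma follows from $\sigma_j\le1$ and $\sum_jJ_{ij}^2\le\lambda^2$. □

## B.2 Proof of Lemma A.2

*Proof.* Let $Q$ be the left side of (A.3). Put $g=a^\top z_i$, $\|a\|_H^2=a^\top H_ia=\mathbb E[\sigma_ig^2]$ and $Y=\sum_{j\ne i}a_js_j$.

Flipping $x_j$ changes $\log\sigma_i$ by at most $4|J_{ij}|$. Hence $\sigma_i(x^{\oplus j})\ge c\,\sigma_i(x)$ and $|\partial_j\sigma_i|\le C|J_{ij}|\sigma_i$. By (A.1) and the Cauchy–Schwarz inequality,

$$\mathbb E[Y\sigma_ig]\ge cQ-C\sum_{j\ne i}|a_jJ_{ij}|\,\mathbb E\big[\sigma_i\sigma_j|g|\big]\ge cQ-C\sqrt Q\,\|a\|_H. \tag{B.6}$$

We claim that $\mathbb E[\sigma_iY^2]\le CQ$. Let $f_i=0$, and let $f_j=a_j\operatorname{sech}(h_i-J_{ij}x_j)$ for $j\ne i$. The function $f_j$ does not depend on $x_j$, and

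$$|f_j|\le C|a_j|\sqrt{\sigma_i},\qquad|\partial_kf_j|\le C|J_{ik}||f_j|,\qquad\big|a_j\sqrt{\sigma_i}-f_j\big|\le C|J_{ij}||f_j|.$$

The first two bounds and Lemma A.1 give $\mathbb E(\sum_js_jf_j)^2\le CQ$. The third bound and the Cauchy–Schwarz inequality give

$$\mathbb E\Big(\sqrt{\sigma_i}\,Y-\sum_js_jf_j\Big)^2\le C\sum_j\mathbb E[s_j^2f_j^2]=C\sum_j\mathbb E[\sigma_jf_j^2]\le CQ.$$

This proves the claim. It follows that $\mathbb E[Y\sigma_ig]\le C\sqrt Q\,\|a\|_H$, and (B.6) gives (A.3).

For the second assertion, choose $x\in\{\pm1\}^d$ with $g(x)^2\le\|a\|_H^2/\mathbb E\sigma_i$. For $y\in[-1,1]^d$, (A.2) gives

$$|a^\top z_i(y)|\le|g(x)|+2\sum_{j\ne i}|a_j|\le\sqrt{w_i}\,\|a\|_H+2\Big(Q\,w_i\sum_jw_j\Big)^{1/2}.$$

Since $\sum_jw_j\le K^{1/6}d$, the right side is at most $\sqrt{r_i}\,\|a\|_H$ for a suitable $C_0$. Taking the supremum over $\|a\|_H\le1$ gives $\|\xi_i(y)\|_2^2\le r_i$. □

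## B.3 Proof of Lemma A.3

*Proof.* We drop the index $i$, and write $x^1,\ldots,x^n$ for the pilot samples. Recall that $\mathbb E[s\xi]=0$, $\mathbb E[s^2\xi\xi^\top]=\mathbb E[\sigma\xi\xi^\top]=I$ and $\|\xi\|_2^2\le r$. By Theorem C.1, (A.6) and a union bound, with probability at least $1-e^{-m}/2$, all spins satisfy

$$\big\|\widehat{\mathbb E}_P[\sigma\xi\xi^\top]-I\big\|_2\le C\eta,\qquad\|v\|_2\le C\eta,\qquad\max_t|v^\top\xi(x^t)|\le C\eta. \tag{B.7}$$

For the third bound, we condition on $x^t$. Its own contribution is at most $2r/n$. The other summands are independent and centered, with variance at most $r$ and magnitude at most $2r$.

*Part (a).* View the loss as a function $\mathcal L$ of $u=H^{1/2}(\theta-\theta^*)$. Then

$$\nabla\mathcal L(0)=-v,\qquad\nabla^2\mathcal L(u)=\widehat{\mathbb E}_P\big[\operatorname{sech}^2(h+u^\top\xi)\,\xi\xi^\top\big].$$

In the semidefinite order, $\nabla^2\mathcal L(u)$ is within a factor $\exp(2\max_t|u^\top\xi(x^t)|)$ of $\nabla^2\mathcal L(0)$. By (B.7), the Hessian is within $C\eta$ of $I$ on the segment from $0$ to $v$. Integrating along this segment gives $\|\nabla\mathcal L(v)\|_2\le C\eta^2$.

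On the ball of radius $r^{-1/2}$ around $v$, we have $\max_t|u^\top\xi(x^t)|\le2$, so the Hessian is at least $e^{-4}I/2$ there. Take a large constant $C_4$. By (A.5), we may assume $C_4\eta^2\le r^{-1/2}$. Every $u$ with $\|u-v\|_2=C_4\eta^2$ then satisfies

$$\mathcal L(u)-\mathcal L(v)\ge\big(e^{-4}C_4^2/4-CC_4\big)\eta^4>\eta^4\ge n^{-2}.$$

By convexity, the difference exceeds $n^{-2}$ at all points farther from $v$ as well.

The point $\theta^*+H^{-1/2}v$ is feasible for (3.1). To see this, note that $\|\theta^*\|_2\le\lambda+\lambda\sqrt d+\mathbb E|h|$ and $\mathbb E|h|\le\log\nu$. Also, $\|H^{-1/2}v\|_2$ is the root mean square of $v^\top\xi(y)$ over uniform $y\in\{\pm1\}^d$, so it is at most $\sqrt r$. The sum of these bounds is at most $\nu\le n$. Therefore $\mathcal L(\widehat u)\le\mathcal L(v)+n^{-2}$, which forces $\|\widehat u-v\|_2\le C_4\eta^2$. With (B.7), this proves (a).

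*Part (b).* By (A.2)–(A.5) and part (a),

$$\sum_{j\ne i}(\widehat\theta_{ij}-J_{ij})^2\le C\nu^{1/3}\|\widehat u\|_2^2\le C\nu^{1/3}\eta^2\le1.$$

*Part (c).* For fixed $y$, Theorem C.1 shows that $|v^\top\xi(y)|>1/4$ has probability at most $2e^{-cn/r}$. By Fubini's theorem and Markov's inequality, all spins satisfy

$$\mu\big(|v^\top\xi|>1/4\big)\le1/(10r),$$

except with probability $\sum_i20r_ie^{-cn/r_i}\le C\nu\,e^{-cm\nu^{5/12}}\le e^{-m}/2$. Let $\mathcal E_P$ be the intersection of this event with (B.7).

By (a) and (A.5), $|(\widehat u-v)^\top\xi|\le1/4$ everywhere. Thus $|\Delta|\le1/2$ outside a set of measure at most $1/(10r)$. The conditional mean of $\omega$ given the other spins is

$$\bar\omega=1-\tanh h\,\tanh\widehat h=\frac{\sigma}{1-\tanh h\,\tanh\Delta}.$$

It lies in $[2\sigma/3,2\sigma]$ when $|\Delta|\le1/2$, and it always lies in $[0,2]$. The exceptional set contributes at most $0.1\,I$ to $\mathbb E[\sigma\xi\xi^\top]=I$, and at most $0.2\,I$ to $\mathbb E[\bar\omega\xi\xi^\top]$. Hence $0.6\,I\preceq\mathbb E[\omega\xi\xi^\top]\preceq2.2\,I$. □

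# C Auxiliary Theorems

Implied constants in this appendix are absolute.

**Theorem C.1** (Bernstein's inequality; Tropp, 2012). *Let $\bar Y$ be the average of $n$ independent copies of a centered $d_1\times d_2$ random matrix $Y$. Suppose that $\|Y\|_2\le B$ and $\max\{\|\mathbf EYY^\top\|_2,\|\mathbf EY^\top Y\|_2\}\le V$. For $L>0$, with probability at least $1-(d_1+d_2)e^{-L}$,*

$$\|\bar Y\|_2\le\sqrt{2VL/n}+2BL/(3n).$$

In the scalar case, integrating this tail bound gives

$$\|\bar Y\|_{L^k}=O\big(\sqrt{Vk/n}+Bk/n\big)\qquad(k\ge1). \tag{C.1}$$

Also in the scalar case, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$\mathbf Ee^{t\bar Y}\le e^{t^2V/n}\qquad(|t|\le n/B). \tag{C.2}$$

**Theorem C.2** (Bandeira and van Handel, 2016; Vershynin, 2012). *A symmetric $d\times d$ matrix $J$ with independent centered Gaussian entries on and above the diagonal satisfies*

$$\mathbf E\|J\|_2=O\Big(\max_i\big(\textstyle\sum_j\operatorname{Var}J_{ij}\big)^{1/2}+\max_{i,j}\big(\operatorname{Var}J_{ij}\cdot\log d\big)^{1/2}\Big).$$

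*A $d\times p$ matrix $Z$ of independent uniform signs satisfies $\mathbf E\|Z\|_2^2=O(d+p)$.*

**Theorem C.3** (Fano's inequality). *Suppose that an event has probability at most $q<1$ under the product of the marginal laws of $\Gamma$ and $\Gamma'$. Then its probability under their joint law is at most $(I(\Gamma;\Gamma')+\log2)/\log(1/q)$.*
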